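# A Shared Sketch and Lower Bounds for Estimating Arbitrarily High Similarities in Record Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking near-duplicate sets calls for estimates of the Jaccard distance $1-J$ with small relative error. For a universe of $n$ items, the MaxLogHash sketch of Wang et al. uses registers of about $\log\log n$ bits, but the number of registers it needs grows like $1/(1-J)$. Linear sketches avoid this growth and pay a factor $\log n$ instead. We show that both costs can be avoided in *record streams*, where each item arrives with the list of all sets that contain it. Wang et al. use this order in their experiments on real data.

Our sketch, *MaxLogTree*, is shared by all $N$ sets. Assume fully random hash functions and a stream fixed in advance, and let $\kappa=\varepsilon^{-2}\log(1/\eta)$. MaxLogTree estimates any given distance, however small, to relative error $\varepsilon$ with probability $1-\eta$. It uses $O(\kappa+\log N+\log\log n)$ bits per set, and records may repeat.

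For $\varepsilon\le 1/50$, $N^{-10}\le\eta\le 1/20$, $N\ge\varepsilon^{-3}$ and $n\ge\kappa^3$, we prove that the optimal memory is
$$\Theta\big(\min\{\kappa+\log N+\log\log n,\ \kappa\log n\}\big)$$
bits per set, both for record streams and for offline data structures. In the same range, giving up either the sharing or the record order makes the optimum $\Theta(\kappa\log n)$.

## 1 Introduction

Much streaming data arrives one record at a time. A transaction lists the products bought together, and a message lists its recipients. Each product or recipient thus accumulates a set of records, and one wants to find and rank the pairs whose sets almost coincide. To tell a similarity of $0.999$ from $0.9999$, the estimation error must be small compared with $1-J$.

Wang et al. [1] designed MaxLogHash for high similarities in streams. It shortens each MinHash [2] register to about $\log\log n$ bits. However, it samples from the union of the two sets, so it needs $\Omega(1/(1-J))$ registers even to notice that they differ. Bury et al. [8] remove the dependence on $J$ with linear sketches, at the price of a factor $\log n$. Indyk and Wagner [11] avoid both costs, but their construction needs the whole dataset in advance.

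In this paper we attain the offline bound in one pass over a record stream. The table shows the memory needed to estimate all pairwise distances among $N$ sets to relative error $\varepsilon$.

| Method | Input | Bits per set |
|---|---|---|
| MaxLogHash [1] | any order, no duplicates | $\Omega(1/(1-J))$, which can be $\Omega(n)$ |
| Linear sketches [8] | any order, deletions allowed | $O(\varepsilon^{-2}\log N\cdot\log n)$ |
| Metric compression [11] | offline | $O(\varepsilon^{-2}\log N+\log\log n)$ |
| **MaxLogTree** | record stream, repeats allowed | $O(\varepsilon^{-2}\log N+\log\log n)$ |

Our algorithms assume fully random hashing and a stream fixed in advance. Our lower bounds hold in the parameter range given in the abstract.

- MaxLogTree stores at most five bits per register on average, plus one pointer and one shift per set. This bound holds in every execution (Theorem 1).
- If records do not repeat, then all but an expected $O(N^2\kappa\log n)$ of them take $O(N+\kappa)$ time (Theorem 2).
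- For duplicate-free streams in any order, $O(\kappa\log(2\alpha)+\log N+\log n)$ bits per set suffice for pairs whose symmetric difference was never more than $\alpha$ times its present size (Theorem 3).
- The smaller of MaxLogTree and a plain parity sketch is optimal up to a constant factor, even among offline data structures. Both sharing and record order are needed to beat $\kappa\log n$ (Theorem 4).

Section 2 formulates the problem, and Section 3 reviews the tools we build on. Section 4 presents MaxLogTree, and Section 5 proves the lower bounds. Related work and conclusions follow.

## 2 Problem Formulation

As in [1], each set belongs to a user. Let $U=\{1,\dots,N\}$ be the users and $I$ a universe of $n$ items, where $N,n\ge4$. The update $(x^{(t)},T^{(t)})$ at time $t$ adds item $x^{(t)}$ to the set of every user in $T^{(t)}\subseteq U$. We consider two kinds of streams.

- In a **record stream**, updates with the same item have the same user list. A record may occur any number of times.
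- In a **pair stream**, each update has one user, and no user–item pair occurs twice. This is the general model of [1].

The streams built from real data in [1] list the pairs of each transaction consecutively. They are therefore record streams, with products as users and transactions as items.

Let $I_u^{(t)}$ be the set of user $u$ at time $t$. We add a user $0$ whose set is always empty, and write $U_0=U\cup\{0\}$. Let $\Delta_{u,v}^{(t)}$ be the symmetric difference of $I_u^{(t)}$ and $I_v^{(t)}$, and let $d_{u,v}^{(t)}$ be its size. We drop $(t)$ when it is clear. The Jaccard distance is
$$D_{u,v}=1-J_{u,v}=\frac{2d_{u,v}}{d_{u,v}+d_{u,0}+d_{v,0}},\tag{1}$$
with $0/0=0$.

Let $0<\varepsilon<1$ and $0<\eta\le1/2$. A method is **$(\varepsilon,\eta)$-accurate** if, for every fixed stream, time and pair of users,
$$P\big(|\hat D_{u,v}-D_{u,v}|>\varepsilon D_{u,v}\big)\le\eta .$$
With $\eta=N^{-3}$, all pairs are accurate at a given time with probability at least $1-1/N$.

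We write $\kappa=\varepsilon^{-2}\log(1/\eta)$, where $\log$ has base 2. As in [1], hash functions are fully random and are not charged to memory. The current update is held in a read-only input buffer.

## 3 Preliminaries

### 3.1 MaxLogHash

MaxLogHash gives each item $k$ independent geometric *log-ranks*. A register holds the largest log-rank in a set, with a bit saying whether that maximum is unique. By [1, Theorem 1], each register reports a difference between two sets at distance $D$ with probability at most $D$. The estimate is therefore $\hat J=1$ with probability at least $1-kD$. So $(\varepsilon,\eta)$-accuracy requires $k\ge(1-\eta)/D$, and $D$ can be $1/n$.

### 3.2 Parity Sketches

Kushilevitz et al. [10] compare two sets through the parities of their intersections with a random sample. If each item is sampled with probability $2^{-j-1}$ and the symmetric difference has size $d$, the parities differ with probability
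$$p_j=\tfrac12\big(1-(1-2^{-j})^d\big).\tag{2}$$
This is informative when $2^j$ is comparable to $d$. Since $d$ is unknown, one keeps about $\log n$ levels $j$.

### 3.3 Metric Compression

Indyk and Wagner [11] store $N$ points of $\ell_1$ with distances in $[1,\Phi]$ in $O(\varepsilon^{-2}\log N+\log\log\Phi)$ bits per point, preserving all distances to relative error $\varepsilon$. They cluster the points hierarchically and describe each point relative to a nearby one. By (1), their result also covers Jaccard distances.

### 3.4 Discussion

**Relative descriptions become outdated in a stream.** Users that are close now may later drift apart. A user must then be described relative to a new neighbor, after the data is gone.

**Ordinary parities do not tolerate repeats.** A second copy of an item cancels the first.

## 4 Our Method

### 4.1 Basic Idea

Let $L=\lceil\log n\rceil+1$. For $1\le i\le k$ and $x\in I$, let $r_i(x)\in\{0,\dots,L\}$ be independent log-ranks capped at $L$. Thus $P(r_i(x)\ge j)=2^{-j}$ for $0\le j\le L$.

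At every update $t$ we draw fresh fair coins $c_1^{(t)},\dots,c_k^{(t)}\in\{0,1\}$. Define the *virtual registers*
$$z_u^{(t)}[i]=\bigoplus_{\tau\le t:\ u\in T^{(\tau)}}c_i^{(\tau)}\,2^{r_i(x^{(\tau)})},\qquad z_{u,v}=z_u\oplus z_v,$$
where $\oplus$ is bitwise exclusive or. We will store only a small part of them.

For a vector $z$ of $k$ nonnegative integers, let $z\gg j$ have entries $\lfloor z[i]/2^j\rfloor$. This shift commutes with $\oplus$. Let $\|z\|$ be the sum of the binary lengths of the entries, where $0$ has length $0$. Then $\|z\gg j\|$ is non-increasing in $j$.

**Observation 1. Repeats do not change the distribution of the registers.** In a record stream, at any fixed time,
$$z_{u,v}[i]=\bigoplus_{x\in\Delta_{u,v}}b_i(x)\,2^{r_i(x)},\tag{3}$$
where the $b_i(x)$ are independent fair bits, independent of the ranks. Indeed, take $b_i(x)$ to be the exclusive or of the $i$-th coins of all occurrences of $x$ so far. Every user holding $x$ received all these occurrences, so common items cancel.

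**Observation 2. A difference is short after the right shift.** For $\Delta\subseteq I$, define
$$X_i(\Delta,j)=\max\big(\{0\}\cup\{r_i(x)-j+1:x\in\Delta\}\big),\qquad X(\Delta,j)=\sum_{i=1}^kX_i(\Delta,j).$$
If $\Delta_{u,v}\subseteq\Delta$, then (3) gives $\|z_{u,v}\gg j\|\le X(\Delta,j)$, whatever the coins are. Moreover, if $|\Delta|\le2^{j-1}$ and $y\ge0$, then
$$P\big(X(\Delta,j)>2k+y\big)\le e^{-k/7}\,2^{-y/2}.\tag{4}$$
To see this, note that $P(X_i\ge a)\le2^{j-1}2^{-(j+a-1)}=2^{-a}$ for integers $a\ge1$. Hence
$$\mathbb E\,2^{X_i/2}\le\sum_{a\ge0}2^{-a-1}2^{a/2}=1+2^{-1/2}<2e^{-1/7}.$$
The $X_i$ are independent, so Markov's inequality for $2^{X/2}$ gives (4).

**Observation 3. In a record stream, symmetric differences only grow.** The first occurrence of an item decides which users ever hold it. So $\Delta^{(\tau)}_{u,v}\subseteq\Delta^{(t)}_{u,v}$ for $\tau\le t$, and one application of (4) controls the entire history of a pair.

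These observations suggest storing differences along a spanning tree and discarding low-order bits whenever a difference becomes too long. We choose the tree by the actual lengths of the differences. The memory bound then does not depend on any estimate being correct.

### 4.2 Data Structure

Fix the budget $B=2k$. A MaxLogTree is a spanning tree on $U_0$. Each edge $e=\{u,v\}$ holds a *shift* $\lambda_e\in\{0,\dots,L+1\}$ and a *payload*
$$y_e=z_{u,v}\gg\lambda_e,\qquad\text{with }\|y_e\|\le B.\tag{5}$$
Initially the tree is a star, and all shifts and payloads are zero.

We root the tree at $0$ and store each edge at its child. A payload entry is written as its length in unary, a delimiter, and its bits. Each user therefore needs at most
$$2B+k+\lceil\log(N+1)\rceil+\lceil\log(L+2)\rceil\tag{6}$$
bits.

Let $\mu(u,v)$ be the largest shift on the tree path from $u$ to $v$. For every $j\ge\mu(u,v)$, the differences along this path telescope:
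$$z_{u,v}\gg j=\bigoplus_{e\text{ on the path}}\big(y_e\gg(j-\lambda_e)\big).\tag{7}$$
The identity is exact, so long paths cause no loss of accuracy.

### 4.3 Update Procedure

An update $(x,T)$ *separates* a pair if $T$ contains exactly one of its users. Primes denote values after the update. For a separated pair, $z'_{u,v}[i]=z_{u,v}[i]\oplus c_i2^{r_i(x)}$. For other pairs, $z'_{u,v}=z_{u,v}$.

**Skip.** If $\max_i r_i(x)<\lambda_e$ for every separated tree edge $e$, do nothing. No payload is affected, so (5) still holds.

**Rebuild.** Otherwise, give each pair the weight
$$\omega(u,v)=\min\{j\ge\mu(u,v):\ \|z'_{u,v}\gg j\|\le B\}.$$
This weight is at most $L+1$, and it is computable from (7) and the update. Replace the tree by a minimum spanning tree for $\omega$. Give each new edge $\{u,v\}$ the shift $\omega(u,v)$ and the payload $z'_{u,v}\gg\omega(u,v)$. Again (5) holds.

A rebuild takes $\mathrm{poly}(N,k,L)$ time, and its working memory is of the same order as the sketch. We keep the two trees and the $k$ coins, run Prim's algorithm, and evaluate each weight on demand, one bit of (7) at a time.

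Let $\ell^{(t)}(u,v)=\min\{j\ge0:\|z^{(t)}_{u,v}\gg j\|\le B\}$. This quantity depends only on the virtual registers of $u$ and $v$. The next lemma shows that no other user can cause this pair to lose bits.

**Lemma 1.** *In every execution, $\mu^{(t)}(u,v)\le\max_{\tau\le t}\ell^{(\tau)}(u,v)$.*

*Proof.* Both sides are initially $0$, and a skip leaves $\mu$ unchanged. In a minimum spanning tree, no edge on the path from $u$ to $v$ is heavier than $\{u,v\}$, since exchanging the two would give a lighter tree. A rebuild therefore gives
$$\mu'(u,v)\le\omega(u,v)=\max\{\mu(u,v),\ell'(u,v)\}.$$
The lemma follows by induction. ∎

### 4.4 Jaccard Similarity Estimation

For a pair $u,v\in U_0$, let $f_j$ be the fraction of entries of $z_{u,v}\gg j$ that have an odd number of one-bits. By (7), we can compute $f_j$ for all $j\ge\mu(u,v)$.

Let $j^*$ be the smallest $j\ge\max\{1,\mu(u,v)\}$ such that $f_{j'}\le1/3$ for all $j'\ge j$. It exists because $f_j=0$ for $j>L$. Inverting (2), set
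$$\hat d_{u,v}=\frac{\ln(1-2f_{j^*})}{\ln(1-2^{-j^*})}.$$
We obtain $\hat D_{u,v}$ by substituting $\hat d_{u,v}$, $\hat d_{u,0}$ and $\hat d_{v,0}$ in (1), and we report $\hat J_{u,v}=1-\hat D_{u,v}$.

### 4.5 Error Analysis

**Theorem 1.** *Let $k=\lceil4608\,\varepsilon^{-2}\ln(54/\eta)\rceil$. On record streams, MaxLogTree is $(\varepsilon,\eta)$-accurate. Between updates it always occupies at most*
$$5k+\lceil\log(N+1)\rceil+\lceil\log(L+2)\rceil=O(\kappa+\log N+\log\log n)$$
*bits per user.*

*Proof.* The memory bound is (6). Fix a time $t$ and a pair $u,v\in U_0$, and write $\Delta=\Delta^{(t)}_{u,v}$ and $d=|\Delta|$. If $d=0$, then $z_{u,v}=0$ and $\hat d=0$. Otherwise let $j_0=\lceil\log d\rceil+1$, so that
$$1\le j_0\le L,\qquad 1/4<d\,2^{-j_0}\le1/2.$$

Put $\theta=\varepsilon/96$ and define two events:

- $E_1$: $X(\Delta,j_0)\le2k$.
- $E_2$: $|f_j-p_j|\le\theta$ for all $j\in[j_0-3,j_0+4]\cap[1,L]$.

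Both events concern only the ranks and coins, not the tree. By (4), $E_1$ fails with probability at most $e^{-k/7}\le\eta/54$. By (3), for $j\le L$ the count $kf_j$ is binomial with parameters $k$ and $p_j$. By Hoeffding's inequality, $E_2$ fails with probability at most $16e^{-2k\theta^2}\le16\eta/54$. Assume that both events hold.

*Step 1: level $j_0$ is still available.* Observations 2 and 3 give $\|z^{(\tau)}_{u,v}\gg j_0\|\le2k$ for all $\tau\le t$. By Lemma 1, $\mu(u,v)\le j_0$.

*Step 2: $j_0-2\le j^*\le j_0$.* For $j_0\le j\le\min\{j_0+4,L\}$ we have $p_j\le d2^{-j-1}\le1/4$, so $f_j\le1/3$. For $j\ge j_0+5$, each nonzero entry of $z_{u,v}\gg j$ contributes at least $6$ to $\|z_{u,v}\gg j_0\|\le2k$, so again $f_j\le1/3$. Together with Step 1, this gives $j^*\le j_0$.

If $j_0\ge4$, then $p_{j_0-3}\ge(1-e^{-2})/2>0.43$. Hence $f_{j_0-3}>1/3$ and $j^*\ge j_0-2$. If $j_0\le3$, the same bound follows from $j^*\ge1$.

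*Step 3: the estimate is accurate.* We have $1-2f_{j^*}\ge1/3$ and $1-2p_{j^*}\ge1/3-2\theta\ge1/4$. The natural logarithms of these two numbers therefore differ by at most $8\theta$. Also,
$$|\ln(1-2p_{j^*})|=d\,|\ln(1-2^{-j^*})|\ge d\,2^{-j_0}>1/4.$$
Hence $|\hat d/d-1|\le32\theta=\varepsilon/3$.

Apply this to the three pairs in (1). With probability at least $1-51\eta/54$, all three estimates have relative error at most $\varepsilon/3$. Then $\hat D$ is within a factor $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$ of $D$. ∎

Storing every $z_u$ in full makes Step 1 unnecessary. We call this the *plain sketch*. It is $(\varepsilon,\eta)$-accurate with $k(L+1)=O(\kappa\log n)$ bits per user.

### 4.6 Processing Complexity

Counting a hash evaluation or a word operation as one step, a skip takes $O(N+k)$ time. Rebuilds are expensive, but their number grows only logarithmically with $n$.

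**Theorem 2.** *With the parameters of Theorem 1, a record stream without repeats causes $O(N^2k\log n)$ rebuilds in expectation. Hence $t$ records take expected time $O(t(N+k))+\mathrm{poly}(N,k,\log n)$.*

*Proof.* Fix a time and a pair with $d=d_{u,v}\ge1$. Write $z=z_{u,v}$ and $\ell=\ell(u,v)$. We first show that
$$P(z[i]<2^j)\le3\cdot2^j/d.\tag{8}$$
This is trivial for $j>L$. For $j\le L$, let $S$ be a uniformly random subset of $\{j,\dots,L\}$. The indicator of $z[i]<2^j$ is the average over $S$ of $(-1)^{\pi}$, where $\pi$ is the parity of the bits of $z[i]$ at the positions in $S$. By (3),
$$P(z[i]<2^j)=\mathbb E_S\big[(1-P(r_i(x)\in S))^d\big]\le2^{j-L-1}+\sum_{\rho=j}^L2^{j-\rho-1}e^{-d2^{-\rho-1}}.$$
The first term accounts for $S=\emptyset$, and the others for $\min S=\rho$.

Put $y_\rho=d2^{-\rho-1}$. The last sum equals $(2^j/d)\sum_\rho y_\rho e^{-y_\rho}$. Since $ye^{-y}\le2\int_{y/2}^ye^{-\xi}\,d\xi$, we have $\sum_\rho y_\rho e^{-y_\rho}\le2$. Also $2^{-L-1}\le1/d$, which proves (8).

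If $\ell\le j$, then $\|z\gg j\|\le2k$, so at least $k/2$ entries of $z$ are below $2^{j+3}$. The entries are independent. By (8) and a union bound over at most $2^k$ index sets,
$$P(\ell\le j)\le\min\{1,(96\cdot2^j/d)^{k/2}\}\le\min\{1,(96\cdot2^j/d)^2\}.$$
Summing two geometric series gives
$$\mathbb E\,2^{-\ell}\le\sum_{j\ge0}2^{-j}P(\ell\le j)\le384/d.$$

By (5), every tree edge satisfies $\lambda_e\ge\ell(e)$. So a record $x$ causes a rebuild only if it separates some pair with $\ell(u,v)\le\max_ir_i(x)$, where $\ell$ is taken just before the update. Since $x$ is new, its ranks are independent of $\ell(u,v)$. For a given separated pair, the probability is therefore at most $k\,\mathbb E\,2^{-\ell}$.

Each record that separates a pair increases its $d$ by one. A pair thus contributes at most $k(1+\sum_{d=1}^n384/d)$ expected rebuilds. Summing over all pairs proves the theorem. ∎

### 4.7 Extensions

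**Merging.** Suppose a record stream is split into two parts, which are sketched with the same ranks and independent coins. The parts may share records. The virtual registers of the whole stream are the exclusive or of those of the parts. They can be read at every level $j\ge\max\{\mu_1(u,v),\mu_2(u,v)\}$, so one rebuild merges the sketches. Theorem 1 still holds, because every symmetric difference that occurs in either part lies inside the final one.

**Weights.** Suppose record $x$ gives each user an integer weight $w_u\in[0,W]$. Replace it by the records $((x,a),\{u:w_u\ge a\})$ for $1\le a\le W$. The weighted Jaccard similarity becomes an ordinary one, and Theorem 1 applies with $nW$ in place of $n$.

**Pair streams.** For pair streams, we replace the fresh coins by hash bits, $c_i^{(t)}=b_i(x^{(t)})$. Then (3) holds because no user–item pair repeats. In particular, the plain sketch remains accurate. For MaxLogTree we need a substitute for Observation 3. Call a pair *$\alpha$-stable* at time $t$ if $d^{(\tau)}_{u,v}\le\alpha\,d^{(t)}_{u,v}$ for all $\tau\le t$.

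**Theorem 3.** *Let $1\le\alpha\le n$, $w=\lceil\log\alpha\rceil$ and $B=(w+2)k+2L$, with $k$ as in Theorem 1. On pair streams, MaxLogTree is $(\varepsilon,\eta)$-accurate for $\alpha$-stable pairs. It uses $O(\kappa\log(2\alpha)+\log N+\log n)$ bits per user.*

*Proof.* The memory bound is (6). The pairs $\{u,0\}$ and $\{v,0\}$ are always $1$-stable, so all three pairs in (1) are $\alpha$-stable. Only Step 1 of the proof of Theorem 1 changes.

Up to time $t$, the set $\Delta^{(\tau)}_{u,v}$ takes at most $2n$ nonempty values, each of size at most $2^{j_0+w-1}$. Apply (4) to each of them, with $y=2L$ and $2^L\ge2n$. Except with probability $e^{-k/7}$, for all $\tau\le t$,
$$\|z^{(\tau)}_{u,v}\gg j_0\|\le wk+X(\Delta^{(\tau)}_{u,v},j_0+w)\le B.$$
Lemma 1 then gives $\mu(u,v)\le j_0$. Each of the three estimates now fails with probability at most $18\eta/54$. ∎

## 5 Lower Bounds

We now compare MaxLogTree with all possible methods. Throughout this section,
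$$\varepsilon\le1/50,\qquad N^{-10}\le\eta\le1/20,\qquad N\ge\varepsilon^{-3},\qquad n\ge\kappa^3.\tag{9}$$
A method has a fixed memory size, but it may use unlimited time and free shared randomness.

**Theorem 4.** *Assume (9). The following bounds, in bits per user, hold with absolute constants.*

*(a) Every $(\varepsilon,\eta)$-accurate data structure, even one built offline, needs $\Omega(\min\{\kappa+\log N+\log\log n,\ \kappa\log n\})$.*

*(b) If each user's sketch is computed from that user's set alone, and each estimate from the two sketches, then $(\varepsilon,\eta)$-accuracy needs $\Omega(\kappa\log n)$.*

*(c) For $4\le\alpha\le n$, every one-pass method for pair streams that is $(\varepsilon,\eta)$-accurate for $\alpha$-stable pairs needs $\Omega(\kappa\log\alpha)$. In particular, accuracy for all pairs needs $\Omega(\kappa\log n)$.*

Theorem 1 and the plain sketch together match (a). The plain sketch matches (b) and the last claim of (c). Theorem 3 matches (c) whenever $\kappa\log\alpha\ge\log(Nn)$.

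For the proof, let $s$ be the largest odd integer not exceeding $(50\varepsilon)^{-2}$. Set
$$q=\big\lfloor\min\{1/(10\eta),\,N^{1/6}\}\big\rfloor,\qquad m=\lceil400s^2\ln q\rceil,\qquad\gamma=\frac1{8\sqrt s}.$$
From (9) we get
$$q\ge2,\qquad q\eta\le\tfrac1{10},\qquad s\log q=\Theta(\kappa),\qquad4sq\le N^{5/6},\qquad4m\le\kappa^2\le n^{2/3}.\tag{10}$$
Write $[q]=\{1,\dots,q\}$, and let $\mathrm{ham}$ denote Hamming distance.

**Lemma 2.** *There are vectors $R_{g,a}\in\{\pm1\}^m$ for $g\in[s]$ and $a\in[q]$, and vectors $V_Q\in\{\pm1\}^m$ for $Q\in[q]^s$, such that*
$$\mathrm{ham}(V_Q,R_{g,a})\le\big(\tfrac12-\tfrac{3\gamma}2\big)m\ \text{ if }Q_g=a,\qquad\mathrm{ham}(V_Q,R_{g,a})\ge\big(\tfrac12-\tfrac\gamma2\big)m\ \text{ otherwise.}$$

*Proof.* Choose the $R_{g,a}$ independently and uniformly. Let $V_Q$ be the coordinatewise majority of $R_{1,Q_1},\dots,R_{s,Q_s}$.

If $Q_g\ne a$, then $V_Q$ and $R_{g,a}$ disagree in each coordinate with probability $1/2$. If $Q_g=a$, this probability is
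$$\frac12-2^{-s}\binom{s-1}{(s-1)/2}\le\frac12-\frac1{2\sqrt{2s}}\le\frac12-2\gamma.$$
The coordinates are independent. By Hoeffding's inequality, each required bound fails with probability at most $e^{-m\gamma^2/2}<q^{-3s}$. There are $sq\cdot q^s\le q^{3s}$ bounds, so some choice satisfies them all. ∎

*Proof of Theorem 4.* We hide random symbols in the sets, at $h$ different scales, and recover them by similarity queries. Let $1\le h\le h_0:=1+\lfloor\frac13\log n\rfloor$.

*The sets.* Take the items $(l,p,\sigma,c)$ with $l\in[h]$, $p\in[m]$, $\sigma\in\{\pm1\}$ and $c\in[2^{h-l}]$, together with a set $F$ of $m$ further items. By (10), this uses at most $2m2^h\le n$ items. For $Y_1,\dots,Y_l\in\{\pm1\}^m$, define
$$S(Y_1,\dots,Y_l)=\{(l',p,Y_{l'}[p],c):\ l'\le l,\ p\in[m],\ c\in[2^{h-l'}]\}.$$
Each of $\lfloor N/2\rfloor$ *data users* independently draws uniform $Q^1,\dots,Q^h\in[q]^s$ and holds the set
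$$A=F\cup S(V_{Q^1},\dots,V_{Q^h}).$$
A *probe* is a set $G=S(V_{Q^1},\dots,V_{Q^{l-1}},R_{g,a})$, for any $l,g,a$ and any prefix $Q^1,\dots,Q^{l-1}$. If $A$ has the same prefix, then with $W=2^{h-l}$,
$$d:=|A\,\triangle\,G|=W\big(2\,\mathrm{ham}(V_{Q^l},R_{g,a})+m\big)\in[Wm,3Wm].\tag{11}$$
Indeed, each disagreement in layer $l$ contributes $2W$, the later layers contribute $(W-1)m$, and $F$ contributes $m$.

*One query tests one symbol.* The number $Z=|A|+|G|$ depends only on $l$. By (1), $d=ZD/(2-D)$, where $D$ is the Jaccard distance of $A$ and $G$. Suppose $\hat D$ has relative error at most $\varepsilon$. Clip it to $[0,1]$ and put $\hat d=Z\hat D/(2-\hat D)$. Then
$$\left|\frac{\hat d}d-1\right|=\frac{2|\hat D-D|}{D(2-\hat D)}\le2\varepsilon.$$
By (11), this determines $\mathrm{ham}(V_{Q^l},R_{g,a})$ to within $3\varepsilon m<\gamma m/2$. By Lemma 2, it decides whether $Q^l_g=a$.

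*Counting information.* Let $M$ be the memory and $\mathcal R$ all the randomness of the method. Suppose that from $(M,\mathcal R)$ we can obtain an $(\varepsilon,\eta)$-accurate estimate for any data user and any probe with that user's prefix. Given $Q^1,\dots,Q^{l-1}$, we then recover $Q^l_g$ with $q$ queries, failing with probability at most $q\eta\le1/10$. By Fano's inequality,
$$H(Q^l_g\mid M,\mathcal R,Q^1,\dots,Q^{l-1})\le0.47+0.1\log q\le0.6\log q.$$
The symbols are independent, uniform, and independent of $\mathcal R$. By the chain rule, $M$ must have at least
$$0.4\,\lfloor N/2\rfloor\,hs\log q=\Omega(Nh\kappa)\tag{12}$$
bits. It remains to make the probes available in each model.

*Part (a).* Take $h=\min\{h_0,\ 1+\lfloor\log N/(6s\log q)\rfloor\}$. By (10), the number of probes is at most
$$2sq\cdot q^{s(h-1)}\le2sqN^{1/6}\le N/2.$$
Assign each probe to its own fixed user, so that every needed query compares two stored users. Then (12) gives $\Omega(\max\{\kappa,\min\{\log N,\kappa\log n\}\})$ bits per user.

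For the remaining term, let user $N$ hold all of $I$. Let each other user $u$ hold all but the first $2^{j_u}$ items, where the $j_u$ are independent and uniform in $\{0,\dots,\lfloor\log n\rfloor\}$. Since $D_{u,N}=2^{j_u}/n$, one query recovers $j_u$ with probability at least $1-\eta$. The same use of Fano's inequality gives $\Omega(\log\log n)$ bits per user. The larger of the two bounds proves (a).

*Part (b).* Take $h=h_0$, and let $M$ consist of the data users' sketches. The decoder computes from $\mathcal R$ the sketch of a spare user holding any probe. So (12) applies.

*Part (c).* Take $h=\min\{h_0,\lfloor\log\alpha\rfloor-1\}=\Omega(\log\alpha)$. Insert the data users' sets, and let $M$ be the resulting memory. For each query, the decoder restarts from $M$ and inserts the probe into the set of a spare user. The symmetric difference of the queried pair never has more than $|A|+|G|\le2^{h+1}m$ items, and by (11) it ends with at least $m$. The pair is therefore $\alpha$-stable, and (12) applies. ∎

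## 6 Related Work

**Sampling sketches.** The $b$-bit MinHash [3] and Odd Sketch [4] methods compress a finished MinHash signature. HyperMinHash [5], MaxLogHash [1] and SetSketch [6] keep short registers that can be updated. All of them sketch each set separately, so Theorem 4(b) applies to them.

**Sketches of the symmetric difference.** Bachrach and Porat [7] use norm sketches for highly similar streams. Bury et al. [8, Corollary 1] estimate all Jaccard distances in $O(N\varepsilon^{-2}\log N\log n)$ space, and they also allow deletions. To our knowledge, no earlier method reached the offline bound on record streams. Jia et al. [9] let users share one array of parity bits, placed by hashing rather than by similarity. Our registers are the parity tests of [10], indexed by the log-ranks of [1]. The fresh coins adapt the classical simulation of OR by a random parity. Our stability parameter is analogous to the bounded-deletion parameter of Jayaram and Woodruff [17].

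**Joint compression.** Bookstein and Klein [12] compress static bitmaps by storing exclusive-or differences along a minimum spanning tree. The closest work to ours is that of Indyk and Wagner [11], from which we take the idea of storing each displacement at its own scale. They proved the offline upper and lower bounds for the all-pairs guarantee in $\ell_1$. We add maintenance in one pass, under repeats and merges, and the tight dependence on a per-pair failure probability.

**Lower bounds.** Section 5 uses standard ingredients: majority vectors as in [13], geometrically weighted layers as in [14], and an alphabet of size about $1/\eta$ as in [15]. Parts (b) and (c) of Theorem 4 are Jaccard counterparts of bounds in [15, 16], included to show that our assumptions are needed. Part (a) places the probes inside the dataset, which produces the term $\min\{\log N,\kappa\log n\}$.

## 7 Conclusions and Future Work

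On record streams, the memory needed for relative-error Jaccard distances need not grow as the similarity approaches 1. The $\log\log n$ bits that MaxLogHash spends on every register can be spent once per user. In the range (9), one pass costs only a constant factor more memory than the best offline data structure.

Our results are theoretical. We have not optimized the constant in $k$ or run experiments, and Theorem 2 helps only when the stream is long compared with $N$. Natural next steps are to make rebuilds local, to handle adaptively chosen streams, and to decide whether the additive $\log n$ in Theorem 3 is necessary.
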